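# The Gap between Packing and Covering by 2-Stars

Claude

*Autonomous unpublished manuscript*

**Abstract**

Agra, Dahl, Haufmann and Pinheiro bound the maximum size $\gamma^p(G)$ of a strong-matching (induced matching) by the minimum number $\gamma^c(G)$ of 2-stars covering the edges (the edge domination number). They prove that this bound and the linear programming bound are exact for trees. We determine how large the covering bound can be. Every graph with maximum degree $\Delta\ge 1$ satisfies $\gamma^c(G)\le\Delta\,\gamma^p(G)$, and this is best possible for all values of $\Delta$ and $\gamma^p(G)$. The proof gives a polynomial time algorithm.

We also show that, among bipartite graphs with maximum degree $\Delta$, the worst integrality gap of the unweighted 2-star formulation is $\Delta/2+\Theta(\Delta^{1/3})$ as $\Delta\to\infty$. This exceeds the worst gap of the regular bipartite graphs by an unbounded amount.

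**Keywords:** strong-matchings; edge domination; packing and covering; integrality gap.

## 1 Introduction

All graphs are finite and simple. Throughout, $G=(V,E)$ has $n$ vertices and maximum degree $\Delta\ge1$. For $S\subseteq V$, let $N(S)$ be the set of vertices with a neighbor in $S$. We say that $S$ *dominates* $W$ if $W\subseteq N(S)$. The set of end vertices of $M\subseteq E$ is $V(M)$, and $y(M)=\sum_{e\in M}y_e$ for $y\in\mathbb R^E$. The edges incident to $v$ form the star $\delta(v)$, and $\delta^2(uv)=\delta(u)\cup\delta(v)$ is the *2-star* of the edge $uv$.

An edge set is a *strong-matching* if its 2-stars are pairwise disjoint, and a *cover* if the union of its 2-stars is $E$. Let $\gamma^p(G)$ be the largest size of a strong-matching and $\gamma^c(G)$ the smallest size of a cover. The latter is the edge domination number, and it equals the smallest size of a maximal matching [8]. Between the two lies the value of the linear program

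$$\gamma^*(G)=\max\{\,y(E):\ y(\delta^2(e))\le 1\ \ (e\in E),\ \ y\ge0\,\}.\tag{1}$$

In their study of $k$-regular induced subgraphs, Agra, Dahl, Haufmann and Pinheiro [1, Section 3.1] treat the case $k=1$ through the relations

$$\gamma^p(G)\le\gamma^*(G)\le\gamma^c(G).\tag{2}$$

For trees they give an algorithm that returns a strong-matching and a cover of equal size. They also note that $\gamma^p(C_4)=1$ and $\gamma^c(C_4)=2$. We ask how much of their min-max theorem survives in an arbitrary graph.

Lin, Mestre and Vasiliev [6] proved that $\gamma^*(G)\le\Delta\gamma^p(G)$, even with edge weights. For the unweighted problem and $\Delta\ge3$, Baste, Fürst and Rautenbach [2] lowered the factor to $(1-\epsilon)\Delta+\frac12$, with $\epsilon\approx0.02005$. They conjectured the factor $\frac58\Delta+O(1)$. The matching number $\nu(G)$ satisfies $\gamma^c(G)\le\nu(G)\le2\gamma^*(G)$, so their result bounds $\gamma^c(G)/\gamma^p(G)$ by about $1.96\Delta+1$; see [2, Corollary 1]. We know of no better published bound for general graphs of large maximum degree. Their conjecture would give $\frac54\Delta+O(1)$ in the same way.

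More is known in special cases. The inequality $\gamma^c(G)\le\Delta\gamma^p(G)$ follows for bipartite graphs from an argument of Faudree, Gyárfás, Schelp and Tuza [4]. For $\Delta=3$ it follows from the lower bound on $\gamma^p(G)$ of Joos, Rautenbach and Sasse [5]. A recent preprint on the Erdős–Nešetřil conjecture [3] gives $|E|\le\frac54\Delta^2\gamma^p(G)$, and hence $\nu(G)\le\frac54\Delta\gamma^p(G)$ for regular graphs. No estimate through $\nu(G)$ can improve the coefficient $\frac54$. Indeed, for even $\Delta$ the balanced blow-up of $C_5$ has $\gamma^p=1$ and $\nu=\lfloor5\Delta/4\rfloor$.

Our results are the following.

(i) For every graph, a strong-matching $M$ and a cover $F$ with $|F|\le\Delta|M|$ can be found in polynomial time. Thus, in the unweighted case, the factor of [6] remains valid when the fractional cover is required to be integral.

(ii) Every pair of positive integers $p,c$ with $p\le c\le\Delta p$ occurs as $(\gamma^p,\gamma^c)$ for a graph with maximum degree $\Delta$. Hence (i) is sharp.

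(iii) For bipartite graphs, the worst ratio $\gamma^*/\gamma^p$ is $\Delta/2+\Theta(\Delta^{1/3})$. For regular bipartite graphs it is $\Delta^2/(2\Delta-1)=\Delta/2+O(1)$, by [4]. So the bipartite counterpart of the conjecture in [2], with $K_{\Delta,\Delta}$ in place of the blow-up of $C_5$, is false even up to an additive constant.

These results are proved in Sections 2, 3 and 4, respectively.

## 2 A comparison of the packing and covering problems

This section proves our main result.

**Theorem 2.1** *There is a polynomial time algorithm which, given a graph $G$ with maximum degree $\Delta\ge1$, finds a strong-matching $M$ and a cover $F$ with $|F|\le\Delta|M|$. In particular,*

$$\gamma^c(G)\le\Delta\,\gamma^p(G).$$

From a stable set we construct one cover and three strong-matchings. Either the construction can be improved, or one of the three strong-matchings is large enough.

### 2.1 Two known tools

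Let $B$ dominate $W$. A *private neighbor* of $b\in B$ is a vertex of $W$ whose only neighbor in $B$ is $b$. The next observation goes back to [4].

**Lemma 2.2** *Let $B$ and $W$ be disjoint stable sets, and suppose that $B$ dominates $W$ while no proper subset of $B$ does. Then every vertex of $B$ has a private neighbor. Joining each vertex of $B$ to any one of its private neighbors gives a strong-matching of size $|B|$.*

**Proof.** A vertex without a private neighbor could be removed from $B$. The chosen private neighbors are distinct and pairwise nonadjacent, and each has exactly one neighbor in the stable set $B$. □

We also use the following part of the Gallai–Edmonds theorem; see [7]. A graph is *factor-critical* if deleting any one vertex leaves a graph with a perfect matching.

**Theorem 2.3** (Gallai, Edmonds) *For every graph $H$ one can find in polynomial time a set $A\subseteq V(H)$ and a matching of $H$ with the following properties. Every odd component of $H-A$ is factor-critical. The matching misses exactly $o-|A|$ vertices, where $o$ is the number of these odd components.*

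A factor-critical component with at least three vertices is not bipartite. Otherwise, deleting a vertex from its smaller side would leave no perfect matching.

### 2.2 The construction

**The cover.** Let $I$ be an inclusion-wise maximal stable set and put $C=V\setminus I$. Every vertex of $C$ has a neighbor in $I$. Apply Theorem 2.3 to $G[C]$, and define:

- $Z$, the set of isolated vertices of $G[C]-A$;
- $Q=C\setminus(A\cup Z)$;
- $\mathcal H$, the family of odd components of $G[Q]$.

Each member of $\mathcal H$ has at least three vertices, so it is not bipartite. We will repeatedly use that

$$\text{no vertex of $Z$ has a neighbor in $Z\cup Q$.}\tag{3}$$

Take the matching given by Theorem 2.3 and, for each vertex of $C$ that it misses, add an edge from that vertex to $I$. Call the resulting set $F$. Since $C\subseteq V(F)$ and $I$ is stable, $F$ is a cover. As $o=|Z|+|\mathcal H|$,

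$$2|F|=|C|+o-|A|=2|Z|+|Q|+|\mathcal H|.\tag{4}$$

**Admissible matchings.** A strong-matching $P$ is *admissible* if each of its edges joins $I$ to $Z\cup Q$, and $V(P)\cap I$ dominates $Z$. One is obtained by applying Lemma 2.2 to a minimal subset of $I$ dominating $Z$. It may be empty when $Z$ is empty.

Let $P$ be admissible. Suppose that $iq\in P$, with $i\in I$ and $q\in Q$, and that $i$ is the only neighbor in $V(P)$ of some $z\in Z$. Then $z\notin V(P)$, and replacing $iq$ by $iz$ gives an admissible matching of the same size. Each replacement decreases $|V(P)\cap Q|$. We *normalize* $P$ by making such replacements for as long as possible.

Now let $P$ be normalized. Write $P=P_Z\cup P_Q$, according to whether the end outside $I$ lies in $Z$ or in $Q$, and put

$$L=V(P_Z)\cap I,\qquad J=V(P_Q)\cap I,\qquad T=V(P_Q)\cap Q.$$

Then $|J|=|T|$, $J\subseteq N(T)$ and $L\cap N(T)=\emptyset$. By normalization and (3),

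$$\text{every vertex of $Z\cap N(J)$ has at least two neighbors in $L\cup J$.}\tag{5}$$

The set $Z_1=Z\setminus N(J)$ is dominated by $L$.

**The remaining vertices of $Q$.** Let $R$ be an inclusion-wise maximal strong-matching of $G[Q\setminus N(V(P))]$. Then $P\cup R$ is a strong-matching. By the maximality of $R$, the set

$$U=Q\setminus N(V(P\cup R))$$

is stable. Consequently $Z$, $T$ and $U$ are pairwise disjoint and their union is stable. Let $U_1$ consist of the vertices of $U$ with a neighbor in $I\setminus N(T)$, and let $U_0=U\setminus U_1$.

**A second dominating set.** The set $I\setminus N(T)$ dominates $Z_1\cup U_1$. Choose a minimal subset $K$ of it that still does so. It may intersect $L$. Let $K_Z$ consist of the vertices of $K$ with a private neighbor in $Z_1$, and let $K_U=K\setminus K_Z$.

Join each vertex of $K_Z$ to a private neighbor in $Z_1$, and each vertex of $K_U$ to a private neighbor in $U_1$. Call these two edge sets $S_Z$ and $S_U$. By Lemma 2.2, $S_Z\cup S_U$ is a strong-matching. The sets $K$ and $J$ are disjoint. There is no edge between $K$ and $T$, and none between $J$ and $Z_1\cup U_1$. Since $J\cup K$ dominates $Z$, it follows that

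$$P_Q\cup S_Z\cup S_U\ \text{ is an admissible strong-matching.}\tag{6}$$

### 2.3 Improving steps

Consider the three conditions

$$\begin{array}{ll}
(a)& |U_0|\le|N(U_0)\cap I|,\\
(b)& |K|\le|L|,\\
(c)& |K_U|\le|Z_1\cap N(K_U)|.
\end{array}$$

**Lemma 2.4** *If (a) fails, one can find a stable set larger than $I$. If (b) or (c) fails, one can find an admissible matching larger than $P$. Both take polynomial time.*

**Proof.** If (a) fails, take $(I\setminus N(U_0))\cup U_0$. If (b) fails, take the matching in (6), which has $|T|+|K|>|T|+|L|=|P|$ edges.

Suppose that (c) fails. Let $L'$ be a minimal subset of $L$ dominating $W=Z_1\setminus N(K_U)$. Let $S'$ be a strong-matching between $L'$ and $W$ given by Lemma 2.2. We claim that

$$P'=P_Q\cup S_U\cup S'$$

is admissible.

Every vertex of $K_U$ has a neighbor in $U$, and no vertex of $J\cup L$ does. Thus $J$, $K_U$ and $L'$ are pairwise disjoint subsets of $I$. The other ends of the three parts of $P'$ lie in $T$, $U$ and $W$, respectively. These sets are pairwise disjoint and their union is stable. Moreover, $J$ has no neighbor in $U\cup W$, $K_U$ has no neighbor in $T\cup W$, and $L'$ has no neighbor in $T\cup U$. Hence $P'$ is a strong-matching. Finally, $J\cup K_U\cup L'$ dominates $Z$, which proves the claim.

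Let $\ell\in L\setminus L'$, and let $z$ be matched to $\ell$ in $P$. The only neighbor of $z$ in $V(P)$ is $\ell$. So $z\in Z_1$ and $z\notin N(L')$, which forces $z\in N(K_U)$. Distinct vertices $\ell$ give distinct vertices $z$. Therefore

$$|L\setminus L'|\le|Z_1\cap N(K_U)|<|K_U|,$$

and $|P'|=|T|+|K_U|+|L'|>|P|$. □

### 2.4 The three strong-matchings

Put $D=L\cup J\cup T\cup V(R)$ and define

$$\mu(v)=|N(v)\cap D|+|N(v)\cap K|\qquad(v\in V).$$

A neighbor in $L\cap K$ is counted twice. Let $\mathcal H'$ consist of the members of $\mathcal H$ in which every vertex $v$ has $\mu(v)\le1$.

No $H\in\mathcal H'$ is bipartite. So we can choose in each $H\in\mathcal H'$ one edge that has either no end or both ends in $N(L)$. Let $E_0$ be the set of chosen edges of the first kind and $E_2$ the set of those of the second kind. Define

$$M_1=P\cup R,\qquad M_2=P_Z\cup E_0,\qquad M_3=P_Q\cup S_Z\cup E_2.$$

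**Lemma 2.5** *The sets $M_1$, $M_2$ and $M_3$ are strong-matchings.*

**Proof.** This was already noted for $M_1$. The edges of $E_0\cup E_2$ lie in different components of $G[Q]$, so they form a strong-matching. By (3), their ends have no neighbor in $Z$.

The ends of the edges of $E_0$ also have no neighbor in $L$. This proves the statement for $M_2$.

Let $v\in V(E_2)$. It has a neighbor in $L$, so $v\notin T$. Since $\mu(v)\le1$, it has no neighbor in $K\cup J\cup T$. Together with (6), this proves the statement for $M_3$. □

**Proposition 2.6** *If (a), (b) and (c) hold, then*

$$2|F|\le2(\Delta-1)|M_1|+|M_2|+|M_3|.\tag{7}$$

**Proof.** Put

$$t=|D|+|K|=|L|+|K|+2|T|+2|R|.$$

Then $\sum_{v\in V}\mu(v)\le\Delta t$, and (b) gives $t\le2|M_1|$. We bound the sum of $\mu$ from below on each of the disjoint sets $Z$, $I$ and $Q$.

By (5), $\mu\ge2$ on $Z\cap N(J)$. Every vertex of $Z_1$ has a neighbor in $L$ and a neighbor in $K$, so $\mu\ge2$ on $Z_1$ as well. No vertex of $K_U$ has a private neighbor in $Z_1$. Hence every vertex of $Z_1\cap N(K_U)$ has at least two neighbors in $K$, and $\mu\ge3$ on this set. By (c),

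$$\sum_{v\in Z}\mu(v)\ge2|Z|+|K_U|.\tag{8}$$

The sum of $\mu$ over $I$ is the number of edges between $I$ and $T\cup V(R)$. Every vertex of $V(R)$ has a neighbor in $I$. Also, $N(T)\cap I$ contains both $J$ and $N(U_0)\cap I$. These two sets are disjoint because $J$ has no neighbor in $U$. By (a),

$$\sum_{v\in I}\mu(v)\ge|N(T)\cap I|+2|R|\ge|T|+|U_0|+2|R|.\tag{9}$$

Every vertex of $Q\setminus U$ has a neighbor in $V(P\cup R)$, and by (3) that neighbor lies in $D$. Every vertex of $U_1$ has a neighbor in $K$. Thus $\mu\ge1$ on $Q\setminus U_0$. Each member of $\mathcal H\setminus\mathcal H'$ contains a vertex with $\mu\ge2$, so

$$\sum_{v\in Q}\mu(v)\ge|Q|-|U_0|+|\mathcal H|-|\mathcal H'|.\tag{10}$$

Adding (8)–(10) and using (4), we obtain

$$\Delta t\ge2|F|+|K_U|+|T|+2|R|-|\mathcal H'|.$$

By the definitions of $M_2$ and $M_3$,

$$|\mathcal H'|=|E_0|+|E_2|=|M_2|+|M_3|-|L|-|T|-|K_Z|.$$

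Substitution gives $\Delta t\ge2|F|+t-|M_2|-|M_3|$. Now (7) follows from $t\le2|M_1|$. □

**Algorithm 1.**

```
Input: A graph G with at least one edge.
1. Choose a maximal stable set I.
2. Compute Z, Q, the cover F and an admissible matching P.
3. Normalize P and compute the other sets of Section 2.2.
   a) If (a) fails, enlarge I by Lemma 2.4, extend it to a
      maximal stable set, and go to Step 2.
   b) If (b) or (c) fails, enlarge P by Lemma 2.4 and repeat Step 3.
4. Return F and a largest set M among M_1, M_2, M_3.
```

**Proof of Theorem 2.1.** The set $I$ is enlarged at most $n$ times. For each $I$, the matching $P$ is enlarged at most $n/2$ times. Each step takes polynomial time, and hence so does Algorithm 1. When Step 4 is reached, conditions (a), (b) and (c) hold. The set $M$ is a strong-matching by Lemma 2.5, and (7) gives $2|F|\le2\Delta|M|$. □

**Example:** Let $G$ be the cycle $v_1v_2v_3v_4v_5$ and let $I=\{v_1,v_3\}$. With $A=\emptyset$ we have $Z=\{v_2\}$, $Q=\{v_4,v_5\}$ and $\mathcal H=\emptyset$. Take $F=\{v_1v_2,v_4v_5\}$ and $P=\{v_1v_2\}$. Then $L=\{v_1\}$, $R=\emptyset$, $U=U_1=\{v_4\}$ and $K=K_Z=\{v_3\}$. Conditions (a), (b) and (c) hold. We get $M_1=M_2=\{v_1v_2\}$ and $M_3=\{v_2v_3\}$, and both sides of (7) equal $4$. □

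## 3 Tightness of the bound

Theorem 2.1 and (2) are the only restrictions relating $\Delta$, $\gamma^p$ and $\gamma^c$.

**Theorem 3.1** *Let $\Delta$, $p$ and $c$ be positive integers. There is a graph $G$ with maximum degree $\Delta$, $\gamma^p(G)=p$ and $\gamma^c(G)=c$ if and only if $p\le c\le\Delta p$.*

**Proof.** Necessity follows from (2) and Theorem 2.1.

For $1\le a\le\Delta$ we have $\gamma^p(K_{a,\Delta})=1$. The end vertices of a cover of $K_{a,\Delta}$ include one whole side, so a cover has at least $a$ edges. A matching of size $a$ is a cover, and hence $\gamma^c(K_{a,\Delta})=a$. Now write $c=a_1+\dots+a_p$ with $1\le a_j\le\Delta$, and take the disjoint union of the graphs $K_{a_j,\Delta}$. □

Restricting attention to large connected graphs can improve the factor by at most one.

**Proposition 3.2** *For all $\Delta\ge2$ and $p\ge2$ there is a connected bipartite graph $G$ with maximum degree $\Delta$, $\gamma^p(G)=p$ and $\gamma^c(G)\ge(\Delta-1)p$.*

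**Proof.** Take $p$ copies of $K_{\Delta-1,\Delta-1}$ and fix an edge $a_jb_j$ in the $j$th copy. For each $j<p$, add a new vertex adjacent to $b_j$ and $a_{j+1}$. The resulting graph is connected and bipartite, and has maximum degree $\Delta$.

Every edge meets exactly one copy. Two edges meeting the same copy share an end or are joined by an edge, so $\gamma^p(G)\le p$. The edges $a_jb_j$ show that equality holds. The end vertices of a cover include one whole side of each copy. Thus a cover has at least $\Delta-1$ edges meeting each copy. □

## 4 The linear relaxation when $G$ is bipartite

Let $g(\Delta)$ be the supremum of $\gamma^*(G)/\gamma^p(G)$ over all bipartite graphs with maximum degree $\Delta$.

**Theorem 4.1** *For every $\Delta\ge1$,*

$$\frac\Delta2+\frac{\Delta^{1/3}-2}{6}\ \le\ g(\Delta)\ \le\ \frac\Delta2+(1+\pi)\Delta^{1/3}.$$

For $y\ge0$, call $w(v)=y(\delta(v))$ the *load* of $v$. The constraints of (1) read

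$$w(u)+w(v)-y_{uv}\le1\qquad(uv\in E),\tag{11}$$

and they imply $w(v)\le1$ for all $v$. Theorem 4.1 follows from Propositions 4.2 and 4.4 below.

### 4.1 A family of graphs with a large gap

We link complete bipartite blocks whose imbalance changes slowly. Each block contributes about $\frac14$ more than a quarter of its order, less a loss caused by its imbalance.

**Proposition 4.2** *Let $k$ be the largest odd integer with $k^3\le\Delta$. There is a bipartite graph $G$ with maximum degree $\Delta$, $\gamma^p(G)=1$ and $\gamma^*(G)\ge\Delta/2+k/6$.*

**Proof.** Write $k=2r+1$ and $m=\lfloor\Delta/k\rfloor$, so that $m\ge k^2>r$. Put $m_0=\Delta-(k-1)m\ge m$, and $m_j=m$ for $1\le|j|\le r$. For $-r\le j\le r$ take disjoint vertex sets with

$$|X_j|=m_j-j,\qquad|Y_j|=m_j+j.$$

Join every vertex of $X_j$ to every vertex of $Y_l$ whenever $j\le l$. Both sides have $\Delta$ vertices, and the vertices of $X_{-r}$ have degree $\Delta$. The neighborhoods on each side are nested, so $\gamma^p(G)=1$.

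Set $y_e=1/(2m_j-1)$ on the edges between $X_j$ and $Y_j$, and $y_e=0$ on all other edges. For $u\in X_j$ and $v\in Y_l$,

$$w(u)=\frac{m_j+j}{2m_j-1}\le\frac{m+j}{2m-1},\qquad w(v)=\frac{m_l-l}{2m_l-1}\le\frac{m-l}{2m-1}.$$

If $j=l$, then (11) holds with equality. If $j<l$, then $w(u)+w(v)\le(2m+j-l)/(2m-1)\le1$. Hence $y$ is feasible.

We have $a^2/(2a-1)\ge a/2+1/4$ for $a\ge1$, and $\sum_{j=-r}^rj^2=k(k^2-1)/12$. Since $2m-1\ge k^2$,

$$y(E)=\sum_{j=-r}^r\frac{m_j^2-j^2}{2m_j-1}\ge\frac\Delta2+\frac k4-\frac{k(k^2-1)}{12(2m-1)}\ge\frac\Delta2+\frac k6.\qquad\square$$

As $k>\Delta^{1/3}-2$, this gives the lower bound in Theorem 4.1.

**Example:** Use the same construction with $k=3$ and $m_0=m=2$, so that the blocks are $K_{3,1}$, $K_{2,2}$ and $K_{1,3}$. Then $\Delta=6$, $\gamma^p(G)=1$ and $y(E)=1+\frac43+1=\frac{10}3$. This already exceeds $\gamma^*(K_{6,6})=\frac{36}{11}$. □

### 4.2 An upper bound of the same order

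Let $G$ be bipartite with sides $X$ and $Y$. Let $p=\gamma^p(G)$, and let $y$ be feasible for (1). We may assume that $G$ has no isolated vertex.

**Lemma 4.3** *(i) We have $n\le2\Delta p$ and $y(E)\le\Delta p$.*

*(ii) Every induced subgraph $H$ of $G$ satisfies $y(E(H))\le2\sqrt{p\,|E(H)|}$.*

**Proof.** Consider an induced subgraph of $G$ in which every vertex of $Y$ has degree at most $d$. Its nonisolated vertices in $X$ are dominated by a minimal set of its vertices in $Y$. By Lemma 2.2 this set has size at most $p$. Hence the subgraph has at most $dp$ nonisolated vertices in $X$. Since all loads are at most one, its edges have total weight at most $dp$.

Taking the whole graph and $d=\Delta$, and then exchanging $X$ and $Y$, proves (i).

For (ii), assume $h=|E(H)|>0$ and put $d=\sqrt{h/p}$. At most $h/d$ vertices of $Y$ have degree greater than $d$ in $H$. The edges at these vertices have total weight at most $h/d$. After deleting these vertices, the remaining edges of $H$ have weight at most $dp$. The sum is $2\sqrt{ph}$. □

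**Proposition 4.4** *We have $y(E)\le\left(\Delta/2+(1+\pi)\Delta^{1/3}\right)p$.*

**Proof.** Put $\varphi(v)=w(v)-\frac12$, and $s_e=\varphi(u)+\varphi(v)$ for $e=uv$. Constraint (11) says that $s_e\le y_e$. We have

$$\sum_{e\in E}y_es_e=\sum_{v\in V}w(v)\varphi(v)=\sum_{v\in V}\varphi(v)^2+\frac12\sum_{v\in V}\varphi(v).$$

Since $\sum_v\varphi(v)=2y(E)-n/2$, this gives

$$y(E)=\frac n4+\sum_{e\in E}y_es_e-\sum_{v\in V}\varphi(v)^2.\tag{12}$$

For $\theta\in\mathbb R$, let $G_\theta$ be the subgraph induced by

$$\{u\in X:\varphi(u)>\theta\}\cup\{v\in Y:\varphi(v)>-\theta\},$$

and let $h(\theta)=|E(G_\theta)|$. An edge $e=uv$, with $u\in X$ and $v\in Y$, lies in $G_\theta$ exactly when $-\varphi(v)<\theta<\varphi(u)$. This interval has length $\max\{s_e,0\}$. Therefore

$$\sum_{e\in E}y_es_e\le\int_{\mathbb R}y(E(G_\theta))\,d\theta.\tag{13}$$

The length of the same interval is at most $y_e$, and $\theta^2\le\varphi(u)^2+\varphi(v)^2$ throughout it. So, for every $\varepsilon>0$,

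$$\begin{aligned}
\int_{\mathbb R}(\theta^2+\varepsilon^2)h(\theta)\,d\theta
&\le\sum_{uv\in E}y_{uv}\left(\varphi(u)^2+\varphi(v)^2+\varepsilon^2\right)\\
&\le\sum_{v\in V}\varphi(v)^2+\varepsilon^2\Delta p.
\end{aligned}\tag{14}$$

The last step uses $w(v)\le1$ and Lemma 4.3(i). By Lemma 4.3(ii) and the arithmetic-geometric mean inequality,

$$y(E(G_\theta))\le2\sqrt{p\,h(\theta)}\le(\theta^2+\varepsilon^2)h(\theta)+\frac p{\theta^2+\varepsilon^2}.$$

Integrating and applying (13) and (14), we obtain

$$\sum_{e\in E}y_es_e-\sum_{v\in V}\varphi(v)^2\le\varepsilon^2\Delta p+\frac{\pi p}\varepsilon.$$

Choose $\varepsilon=\Delta^{-1/3}$ and substitute in (12). Since $n/4\le\Delta p/2$, the result follows. □

## References

[1] A. Agra, G. Dahl, T. A. Haufmann, S. J. Pinheiro, *The k-regular induced subgraph problem*, Discrete Applied Mathematics 222 (2017), 14–30.

[2] J. Baste, M. Fürst, D. Rautenbach, *Linear programming based approximation for unweighted induced matchings — breaking the Δ barrier*, arXiv:1812.05930.

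[3] *The Erdős–Nešetřil conjecture for graphs of large maximum degree*, preprint (2026), arXiv:2612.29989.

[4] R. J. Faudree, A. Gyárfás, R. H. Schelp, Zs. Tuza, *Induced matchings in bipartite graphs*, Discrete Mathematics 78 (1989), 83–87.

[5] F. Joos, D. Rautenbach, T. Sasse, *Induced matchings in subcubic graphs*, SIAM Journal on Discrete Mathematics 28 (2014), 468–473.

[6] M. C. Lin, J. Mestre, S. Vasiliev, *Approximating weighted induced matchings*, Discrete Applied Mathematics 243 (2018), 304–310.

[7] L. Lovász, M. D. Plummer, *Matching Theory*, North-Holland, Amsterdam (1986).

[8] M. Yannakakis, F. Gavril, *Edge dominating sets in graphs*, SIAM Journal on Applied Mathematics 38 (1980), 364–372.
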